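# LIMIT LAWS OF THE KERNEL REGRESSION ESTIMATE AT ITS EXCEPTIONAL POINTS

Claude

*Autonomous unpublished manuscript*

Let $m_n$ be the Nadaraya–Watson estimate of a regression function $m$ of one variable, with bandwidth $a_n=n^{-\alpha}$, $1/5<\alpha<1$. Assume Schuster's kernel and smoothness conditions, an even unimodal kernel, and only $EY^2<\infty$. We prove that $(na_n)^{1/2}(m_n(x)-m(x))$ can converge to a non-normal law at only countably many points of positive design density. Every countable set occurs, and we determine the possible laws. Normal limits with the wrong variance occur on larger sets. Among distributions with $E|Y|^p<\infty$, where $p>2$ and $\alpha>1-2/p$, these are exactly the sets covered by countably many Beurling–Carleson sets of exponent $(p\alpha-p+2)/(2\alpha)$.

## 1. Introduction and summary.

Consider independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ of real random variables with joint density $f$. Write $g$ for the density of $X$ and $m(x)=E[Y\mid X=x]$. The estimate of Nadaraya (1964) and Watson (1964), and its normalized error, are

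$$m_n(x)=\frac{\sum_{i=1}^n Y_i\,k((x-X_i)/a_n)}{\sum_{i=1}^n k((x-X_i)/a_n)},\qquad T_n(x)=(na_n)^{1/2}(m_n(x)-m(x)),$$

with $0/0=0$. Schuster (1972) proved that, at distinct points where $g>0$, the variables $T_n(x)$ are asymptotically independent and $N(0,C(x))$, where

$$C(x)=\kappa\,V[Y\mid X=x]/g(x),\qquad \kappa=\int k^2(u)\,du .$$

Besides smoothness, he assumed $E|Y|^3<\infty$, $na_n^3\to\infty$ and $na_n^5\to0$.

Later work has gone in two directions. If a conditional moment of order greater than two is bounded, $na_n\to\infty$ may replace $na_n^3\to\infty$; see Bierens (1987). Alternatively, one keeps an unconditional moment and discards a null set of points. Greblicki, Krzyżak and Pawlak (1984) do this for consistency, and Stute (1984) for the asymptotic normality of a nearest neighbor estimate. Neither approach describes what happens at the discarded points. Non-normal limits are known in other settings, such as errors of infinite variance (Peng and Yao (2004)) and density estimation in growing dimension (Biroli and Mézard (2024)).

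Schuster's theorem is unusual in drawing a conclusion at every point from an unconditional moment. We show that his exponent 3 in $na_n^3$ cannot be lowered, and that for moments of order at most $5/2$ no bandwidth $n^{-\alpha}$ with $1/5<\alpha<1$ gives his conclusion in general. Our main purpose is to find what can replace that conclusion. There are two kinds of wrong limit, and they occur on sets of very different sizes.

Non-normal limits are rigid. For these bandwidths and an even unimodal kernel, a second moment confines them to a *countable* set (Theorem 1), whereas the Lebesgue point method gives only a null set. Conversely, the possible limit laws can be assigned arbitrarily to the points of any countable set (Theorem 2).

Normal limits with a variance smaller than $C(x)$ can occur on sets of positive dimension. Under a moment of order $p>2$ we characterize these sets exactly, by a condition on the lengths of complementary intervals (Theorem 3). In all our examples $X$ is standard normal, $m\equiv0$ and $V[Y\mid X=x]\equiv1$. Thus no further smoothness of these three functions would exclude them.

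The countability proof magnifies the distribution near two nearby exceptional points. The magnified distribution must be self-similar, after symmetrization, about both points, and this is impossible. The use of magnification is borrowed from the density theorems of Marstrand (1964) and Preiss (1987). The kernel is removed by a spectral argument in the tradition of Wiener (1932). The reduction in Lemma 1 is the classical theory of arrays with bounded variances; see Loève (1963).

## 2. Statement of the theorems.

Put $w(x)=\int yf(x,y)\,dy$ and $v(x)=\int y^2f(x,y)\,dy$. The following conditions hold throughout.

(i) $k$ is a probability density, $k(u)$ and $|uk(u)|$ are bounded, $\int uk(u)\,du=0$ and $\int u^2k(u)\,du<\infty$.

(ii) $EY^2<\infty$, and the derivatives $g',w',v',g'',w''$ exist and are bounded.

(iii) $na_n\to\infty$ and $na_n^5\to0$.

These are Schuster's conditions with the moment lowered to two and $na_n^3\to\infty$ weakened to $na_n\to\infty$.

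Let $\mathcal W(f)$ be the set of $x$ with $g(x)>0$ at which $T_n(x)$ converges in distribution to a law other than $N(0,C(x))$. Let $\mathcal W^*(f)$ be the subset where the limit is not normal. Point masses count as normal, and convergence refers to the whole sequence.

For $0<\alpha<1$ put $\beta=(1-\alpha)/(2\alpha)$. Let

$$\psi_\theta(z)=(e^{i\theta z}-1-i\theta z)/z^2,\qquad \psi_\theta(0)=-\theta^2/2 .$$

For a finite measure $G$ on $\mathbb R$, let $\mathcal L(G)$ be the infinitely divisible law with characteristic function

$$\exp\iint k^2(u)\,\psi_\theta\big(\xi\,k(u)|u|^{-\beta}\big)\,G(d\xi)\,du .$$

It has mean zero and variance $\kappa G(\mathbb R)$. It is normal if and only if $G$ is concentrated at $0$.

**THEOREM 1.** *Suppose that $k$ is even and nonincreasing on $[0,\infty)$, and that $n^\alpha a_n$ is a slowly varying function of $n$, where $1/5\le\alpha<1$.*

(a) *If $g(x)>0$ and $T_n(x)$ converges in distribution, the limit is a law $\mathcal L(G)$ of variance at most $C(x)$. Unless it is normal, its absolute moment of order $2/(1-\alpha)$ is infinite.*

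(b) *The set $\mathcal W^*(f)$ is at most countable.*

The uniform, Epanechnikov and normal kernels are all covered. We do not know whether the shape condition on $k$ can be removed. The condition $\alpha<1$ cannot be removed from (b), as an example at the end of Section 3 shows.

The remaining results hold for every kernel satisfying (i). Let $g_0$ be the standard normal density. Call $f$ *standard* if $g=v=g_0$ and $w=0$. Such an $f$ satisfies (ii) and has $C(x)=\kappa/g_0(x)$. For $p\ge2$ put

$$s=1-(p-2)\beta=(p\alpha-p+2)/(2\alpha),$$

so that $s>0$ if and only if $\alpha>1-2/p$.

**THEOREM 2.** *Let $a_n=n^{-\alpha}$ with $1/5<\alpha<1$, let $p\ge2$, and suppose $s>0$. Let $S=\{x_1,x_2,\dots\}$ be finite or countable, and let $\mathcal L(G_j)$ have variance at most $\kappa/g_0(x_j)$. There is a standard $f$ with $E|Y|^p<\infty$ such that $\mathcal W(f)\subset S$ and $T_n(x_j)$ converges in distribution to $\mathcal L(G_j)$ for every $j$. In particular, one can have $\mathcal W^*(f)=S$.*

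For $0<s<1$, a compact set of Lebesgue measure zero is an *$s$-Beurling–Carleson set* if its bounded complementary intervals $J$ satisfy $\sum|J|^s<\infty$. These sets come from complex analysis. Ivrii and Nicolau (2023) give their history, and the equivalence of this sum with a distance integral, which we also use.

**THEOREM 3.** *Let $a_n=n^{-\alpha}$ with $1/5<\alpha<1$, and let $p>2$.*

(a) *Suppose $E|Y|^p<\infty$. If $s\le0$, then $T_n(x)$ converges in distribution to $N(0,C(x))$ whenever $g(x)>0$. If $s>0$, then $\mathcal W(f)$ is covered by countably many $s$-Beurling–Carleson sets.*

(b) *Suppose $s>0$, and let $S$ be covered by countably many $s$-Beurling–Carleson sets. Let $\gamma:\mathbb R\to[0,1]$ be a pointwise limit of continuous functions. There is a standard $f$ with $E|Y|^p<\infty$ such that $T_n(x)$ converges in distribution to $N(0,\gamma(x)C(x))$ for every $x\in S$.*

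The case $s\le0$ is a routine Lindeberg calculation. Together with the examples, it shows that for these bandwidths Schuster's conclusion follows from (i), (ii) and $E|Y|^p<\infty$ if and only if $\alpha\le1-2/p$. For his moment $p=3$ the threshold is $\alpha=1/3$, and beyond it $s=(3\alpha-1)/(2\alpha)$.

By Lemma 1 below, convergence at each of finitely many distinct points implies joint convergence with independent coordinates. The theorems therefore describe the joint limits as well.

## 3. Proofs of the theorems.

Write $b_n=(na_n)^{1/2}$, $\mathbb R_*=\mathbb R\setminus\{0\}$ and $\varepsilon=Y-m(X)$. Here $m=w/g$ where $g>0$, and $m=0$ elsewhere. If $a_n=n^{-\alpha}$, then $b_n=a_n^{-\beta}$. The functions $g$ and $v$ are integrable and Lipschitz, hence bounded; put $M=\sup v$. We write $C_0$ and $C_c$ for the continuous functions that vanish at infinity and that have compact support.

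Define measures $Q_t$ and $D_{n,x}$ on $\mathbb R$ by

$$Q_t(\phi)=\int (y-m(t))^2\,\phi(y-m(t))\,f(t,y)\,dy,$$

$$D_{n,x}(\phi)=\iint k^2(u)\,\phi\big(yk(u)/b_n\big)\,Q_{x-a_nu}(dy)\,du. \tag{1}$$

The mass $q(t)=g(t)V[Y\mid X=t]$ of $Q_t$ is at most $M$, and is continuous where $g>0$. Hence $D_{n,x}(\mathbb R)\le\kappa M$, and

$$D_{n,x}(\mathbb R)\to\kappa q(x)=g^2(x)C(x)\qquad\text{if } g(x)>0. \tag{2}$$

Three lemmas are needed for Theorem 1, and a fourth for the examples.

**LEMMA 1.** *Let $g(x)>0$. Then $T_n(x)$ converges in distribution if and only if there is a finite measure $D_x$ with $D_{n,x}(\phi)\to D_x(\phi)$ for all $\phi\in C_0(\mathbb R)$. In that case the limit of $g(x)T_n(x)$ has characteristic function $\exp D_x(\psi_\theta)$ and variance $D_x(\mathbb R)\le\kappa q(x)$. It is normal if and only if $D_x(\mathbb R_*)=0$. Convergence at finitely many distinct such points is joint, with independent coordinates.*

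**PROOF.** Put $k_i=k((x-X_i)/a_n)$. By Chebyshev's inequality, $b_n^{-2}\sum k_i\to g(x)$ in probability. The sum $b_n^{-1}\sum(m(X_i)-m(x))k_i$ has mean

$$b_n\int k(u)\,[w-m(x)g](x-a_nu)\,du=O(b_na_n^2)=o(1).$$

Its variance is at most $\int k^2(u)\,[(m-m(x))^2g](x-a_nu)\,du$. This tends to zero, because the function in brackets is bounded by $2v+2m^2(x)g$, is continuous at $x$, and vanishes there. Consequently

$$g(x)T_n(x)=\sum_{i=1}^n\zeta_{ni}(x)+o_P(1),\qquad \zeta_{ni}(x)=(Y_i-m(X_i))k_i/b_n .$$

Here $E\zeta_{n1}=0$ and $nE[\zeta_{n1}^2\phi(\zeta_{n1})]=D_{n,x}(\phi)$, so the sum is bounded in $L^2$.

For $x\ne x'$, since $k\in L^2$,

$$nE|\zeta_{n1}(x)\zeta_{n1}(x')|\le M\int k(u)\,k\big(u+(x'-x)/a_n\big)\,du\to0 .$$

Also $|e^{i\sum z_j}-1-\sum(e^{iz_j}-1)|\le\sum_{j<l}|z_jz_l|$ for real $z_j$. For distinct points $x_j$ it follows that

$$E\exp\Big(i\sum_j\theta_jg(x_j)T_n(x_j)\Big)=\exp\Big(\sum_jD_{n,x_j}(\psi_{\theta_j})\Big)+o(1).$$

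Now $\psi_\theta\in C_0(\mathbb R)$, and measures of bounded mass are vaguely relatively compact. Moreover $\theta\mapsto D(\psi_\theta)$ determines a finite measure $D$, since its second derivative is $-\int e^{i\theta z}D(dz)$. All the assertions follow. ∎

**LEMMA 2.** *Assume the hypotheses of Theorem 1. Fix $x$ and integers $n_j\to\infty$. After passing to a subsequence, there is a measurable family $(R_t)_{t\in\mathbb R}$ of measures on $\mathbb R_*$, of mass at most $M$, with the following property. If $c>0$, $n_j'=\lfloor c^{-1/\alpha}n_j\rfloor$ and $(x_j-x)/a_{n_j}\to t_0\in\mathbb R$, then*

$$D_{n_j',x_j}(\phi)\to\iint k^2(u)\,\phi\big(c^\beta yk(u)\big)\,R_{t_0-cu}(dy)\,du,\qquad\phi\in C_c(\mathbb R_*). \tag{3}$$

**PROOF.** Let $Q^j_t$ be the image of $Q_{x+a_{n_j}t}$ under $y\mapsto y/b_{n_j}$. Along a subsequence, the measures $Q^j_t(dy)\,dt$ converge vaguely on $\mathbb R\times\mathbb R_*$. The $t$-marginal of the limit is at most $M\,dt$, so the limit has the form $R_t(dy)\,dt$ with $R_t(\mathbb R_*)\le M$.

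All these measures are functionals of norm at most $M$ on $L^1(\mathbb R;C_0(\mathbb R_*))$, whose norm is $\int\sup_y|F(t,y)|\,dt$. Since $C_c(\mathbb R\times\mathbb R_*)$ is dense in this space, they converge on all of it.

Put $t_j=(x_j-x)/a_{n_j}$, $c_j=a_{n_j'}/a_{n_j}$ and $c_j^*=b_{n_j}/b_{n_j'}$. By regular variation, $c_j\to c$ and $c_j^*\to c^\beta$. The left side of (3) is the integral against $Q^j_t(dy)\,dt$ of

$$F_j(t,y)=c_j^{-1}\,k^2\Big(\frac{t_j-t}{c_j}\Big)\,\phi\Big(c_j^*\,y\,k\Big(\frac{t_j-t}{c_j}\Big)\Big).$$

The kernel is continuous almost everywhere and is $O((1+|u|)^{-1})$. By dominated convergence, $F_j$ converges in the above norm to the same expression with $t_0,c,c^\beta$ in place of $t_j,c_j,c_j^*$. This gives (3). ∎

**LEMMA 3.** *Let $k$ be as in Theorem 1, and let $(R_t)$ be a measurable family of measures on $\mathbb R_*$ of mass at most $M$. Suppose a finite measure $D$ on $\mathbb R_*$ satisfies*

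$$D(\phi)=\iint k^2(u)\,\phi\big(c^\beta yk(u)\big)\,R_{-cu}(dy)\,du \tag{4}$$

*for all $c>0$ and $\phi\in C_c(\mathbb R_*)$. Then there is a finite measure $G$ on $\mathbb R_*$ such that, for almost every $t>0$, the measure $\frac12(R_t+R_{-t})$ is the image of $G$ under $\xi\mapsto t^{-\beta}\xi$. Consequently*

$$D(\phi)=\iint k^2(u)\,\phi\big(\xi\,k(u)|u|^{-\beta}\big)\,G(d\xi)\,du. \tag{5}$$

**PROOF.** For $t=e^\sigma$, let $H_\sigma$ be the image of $\frac12(R_t+R_{-t})$ under $y\mapsto t^\beta y$. We must show that $H_\sigma$ is almost everywhere constant in $\sigma$.

The set $\Omega=\{r:k(e^r)>0\}$ is a half-line or the whole line. On it put

$$\rho(r)=2e^rk^2(e^r),\qquad \ell(r)=\log k(e^r)-\beta r .$$

Then $\ell$ is strictly decreasing, and $\rho(r)=O(e^{-|r|})$ by (i). Since $k$ is even, (4) with $c=e^\sigma$ becomes

$$D(\phi)=\int_\Omega\rho(r)\int\phi(\xi e^{\ell(r)})\,H_{\sigma+r}(d\xi)\,dr\qquad(\sigma\in\mathbb R). \tag{6}$$

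This is an identity between finite measures, so it holds for all bounded Borel $\phi$. On a compact unit interval in $\Omega$, the function $\rho$ is bounded below and $\ell$ is bounded. Hence (6) implies

$$\lim_{A\to\infty}\ \sup_\sigma\int_\sigma^{\sigma+1}H_r\{\xi:|\log|\xi||>A\}\,dr=0. \tag{7}$$

For real $\tau$ put $h_\tau(\sigma)=\int_{\xi>0}\xi^{i\tau}H_\sigma(d\xi)$. Let $\chi$ be a Schwartz function whose Fourier transform has compact support, and put $F_\tau=\chi'*h_\tau$. By (7),

$$\sup_\sigma\int_\sigma^{\sigma+1}|h_{\tau'}(r)-h_\tau(r)|\,dr\to0\qquad\text{as }\tau'\to\tau .$$

Since $\chi'$ decreases rapidly, $\tau\mapsto F_\tau$ is continuous in the supremum norm.

By (6), $\int_\Omega\rho(r)e^{i\tau\ell(r)}h_\tau(\sigma+r)\,dr$ does not depend on $\sigma$. Convolving with $\chi'$ and taking Fourier transforms of distributions, we obtain

$$P(\tau,\cdot)\,\widehat F_\tau=0,\qquad\text{where}\quad P(\tau,\omega)=\int_\Omega\rho(r)\,e^{i\tau\ell(r)+i\omega r}\,dr .$$

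For fixed $\tau$, the function $P(\tau,\cdot)$ is analytic in $|\operatorname{Im}\omega|<1$ and is not identically zero. The compactly supported distribution $\widehat F_\tau$ therefore has finite support. As $F_\tau$ is bounded, it is a finite sum

$$F_\tau(\sigma)=\sum_\omega c_\tau(\omega)e^{i\omega\sigma},\qquad c_\tau(\omega)P(\tau,\omega)=0 .$$

For each fixed real $\omega$, the coefficient $c_\tau(\omega)$ is the mean value of $F_\tau(\sigma)e^{-i\omega\sigma}$ over the line. It is thus continuous in $\tau$.

Suppose that some $c_{\tau_0}(\omega)$ is not zero. Then $P(\tau,\omega)=0$ for all $\tau$ near $\tau_0$, with the same $\omega$. But $P(\cdot,\omega)$ is also analytic in a strip about the real axis, because for small $\delta>0$ condition (i) gives

$$\int_\Omega\rho(r)\,e^{\pm\delta\ell(r)}\,dr=2\int_0^\infty k^{2\pm\delta}(u)\,u^{\mp\beta\delta}\,du<\infty .$$

So $P(\tau,\omega)=0$ for every real $\tau$. This says that the image under $\ell$ of the complex measure $\rho(r)e^{i\omega r}dr$ is zero, which is impossible because $\ell$ is strictly monotone.

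Hence $F_\tau=0$ for every $\tau$ and $\chi$, and each $h_\tau$ is almost everywhere constant. Outside one null set, $h_\tau(\sigma)$ is independent of $\sigma$ for all rational $\tau$, and then by continuity for all real $\tau$. The restriction of $H_\sigma$ to $(0,\infty)$ is therefore almost everywhere constant. The negative half-line is treated in the same way, and (5) follows from (6). ∎

**PROOF OF THEOREM 1.** (a) Let $D$ be the restriction of $D_x$ to $\mathbb R_*$. Lemma 2 with $x_j=x$ gives (4), and Lemma 3 gives (5). Add to $G$ an atom of mass $D_x\{0\}/\kappa$ at zero. By Lemma 1, the limit of $g(x)T_n(x)$ is $\mathcal L(G)$.

Since $\psi_{c\theta}(z)=c^2\psi_\theta(cz)$, the class of laws $\mathcal L(G)$ is closed under changes of scale. It therefore contains the limit of $T_n(x)$. The variance bound is part of Lemma 1.

If the limit is not normal, then $G(\mathbb R_*)>0$. Since $k$ is bounded below near zero,

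$$\int|z|^{1/\beta}D(dz)=\int|\xi|^{1/\beta}G(d\xi)\int k^{2+1/\beta}(u)\,\frac{du}{|u|}=\infty .$$

An infinitely divisible law has a finite absolute moment of a given positive order if and only if its Lévy measure has one on $\{|z|>1\}$ (Sato (1999), Corollary 25.8). Here the Lévy measure is $z^{-2}D(dz)$, and $2+1/\beta=2/(1-\alpha)$.

(b) Choose $\phi_1,\phi_2,\dots$ dense in $C_c(\mathbb R_*)$ for the supremum norm. To each $x\in\mathcal W^*(f)$ attach the point

$$\big(x,\ (D_{n,x}(\phi_1))_n,\ (D_{n,x}(\phi_2))_n,\ \dots\big).$$

It lies in the product of $\mathbb R$ and countably many copies of the space of convergent sequences with the supremum norm. This product is separable and metrizable.

Suppose $\mathcal W^*(f)$ is uncountable. Then one of the attached points is a limit of others. Thus there are $x\in\mathcal W^*(f)$ and $x_j\to x$, with $x_j\ne x$, such that

$$\sup_n|D_{n,x_j}(\phi)-D_{n,x}(\phi)|\to0 \tag{8}$$

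for each $\phi=\phi_i$. The masses are bounded, so (8) holds for every $\phi\in C_c(\mathbb R_*)$.

Because $a_n\to0$ and $a_{n+1}/a_n\to1$, we can choose $n_j\to\infty$ with $a_{n_j}\sim|x_j-x|$. Pass to a subsequence along which Lemma 2 holds and $(x_j-x)/a_{n_j}\to t_0\in\{-1,1\}$. Let $D\ne0$ be the restriction of $D_x$ to $\mathbb R_*$. For every $c>0$, both $D_{n_j',x}(\phi)$ and $D_{n_j',x_j}(\phi)$ tend to $D(\phi)$, the latter by (8). Hence both families $(R_t)$ and $(R_{t_0+t})$ satisfy (4).

Let $G_0$ and $G_1$ be the measures that Lemma 3 gives for these two families. For almost every $r\in(0,\frac12)$ we have

$$2G_1\{|\xi|>r^{\beta/2}\}=(R_{t_0+r}+R_{t_0-r})\{|y|>r^{-\beta/2}\}\le4G_0\{|\xi|>2^{-\beta}r^{-\beta/2}\},$$

where the inequality uses $|t_0\pm r|\ge\frac12$. As $r\to0$, the right side tends to zero. By (5), the left side tends to $2D(\mathbb R_*)/\kappa>0$. This is a contradiction. ∎

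We turn to the examples. In the next lemma, $\Lambda(t)$ is the size of a rare response that carries most of the conditional variance at $t$ when $|\Lambda(t)|$ is large.

**LEMMA 4.** *Let $p\ge2$, and let $(\Lambda(t))_{t\in\mathbb R}$ be a jointly measurable real random process with $\int E\max(1,|\Lambda(t)|)^{p-2}g_0(t)\,dt<\infty$. There is a standard $f$ with $E|Y|^p<\infty$ such that, for every $x$ and every $\phi\in C_0(\mathbb R)$,*

$$D_{n,x}(\phi)=g_0(x)\int k^2(u)\,E\phi\big(k(u)\Lambda(x-a_nu)/b_n\big)\,du+o(1). \tag{9}$$

**PROOF.** Let $Z$ be standard normal. For $|\lambda|\le1$ put $Y_\lambda=Z$. For $|\lambda|>1$ put

$$Y_\lambda=\lambda U+(Z-1)/\lambda,$$

where $U$ is an independent Bernoulli variable of mean $\lambda^{-2}$. In both cases $Y_\lambda$ has a density $f_\lambda$, mean zero and variance one, and $E|Y_\lambda|^p=O(\max(1,|\lambda|)^{p-2})$. So $f(t,y)=g_0(t)\,Ef_{\Lambda(t)}(y)$ is standard and has the required moment.

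We claim that

$$\sup_\lambda\big|E[Y_\lambda^2\phi(cY_\lambda)]-\phi(c\lambda)\big|\to0\qquad\text{as }c\to0. \tag{10}$$

First let $|\lambda|>A>1$ and $|c|\le1$. The event $U=0$ contributes at most $2\sup|\phi|/A^2$ in absolute value. The event $U=1$ contributes

$$E\big[(1+(Z-1)/\lambda^2)^2\,\phi(c\lambda+c(Z-1)/\lambda)\big].$$

By uniform continuity of $\phi$, this is uniformly close to $\phi(c\lambda)$ when $A$ is large. For $|\lambda|\le A$ the third absolute moments of $Y_\lambda$ are bounded, so both terms in (10) tend uniformly to $\phi(0)$. This proves the claim. Insert (10) in (1) with $c=k(u)/b_n$, and use the continuity of $g_0$, to obtain (9). ∎

**PROOF OF THEOREM 2.** Multiplication by $g_0(x_j)$ changes $\mathcal L(G_j)$ into a law $\mathcal L(G_j')$ with $G_j'(\mathbb R)\le g_0(x_j)$. Let $\xi_j$ have distribution $G_j'/g_0(x_j)$ on $\mathbb R$, and equal $+\infty$ with the remaining probability.

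Fix $\eta\in(0,\beta]$ with $(p-2)(\beta+\eta)<1$. Put $\delta_j=\min(1,\min_{i<j}|x_j-x_i|)$, and choose $r_j>0$ with

$$r_j\le2^{-j}\delta_j^2,\qquad r_{j+1}\le r_j/2 .$$

Let $I_j=(x_j-r_j,x_j+r_j)$. Almost every $t$ lies in only finitely many of these intervals. If $t\notin S$ and $j$ is the largest index with $t\in I_j$, put

$$\Lambda(t)=|t-x_j|^{-\beta}\,\operatorname{sgn}(\xi_j)\min\big(|\xi_j|,\,|t-x_j|^{-\eta}\big).$$

Put $\Lambda(t)=0$ for all other $t$. Lemma 4 applies, because

$$\sum_j\int_{I_j}|t-x_j|^{-(p-2)(\beta+\eta)}\,dt<\infty .$$

Fix $i$. If $j>i$ and $I_j$ meets $(x_i-r,x_i+r)$, then $\delta_j\le r+r_j\le r+\delta_j/2$, so $\delta_j\le2r$. All such intervals together have length at most $8r^2$. Thus $\bigcup_{j>i}I_j$ has density zero at $x_i$, and its contribution to (9) at $x=x_i$ tends to zero. Since $b_n=a_n^{-\beta}$, dominated convergence gives

$$D_{n,x_i}(\phi)\to g_0(x_i)\int k^2(u)\,E\big[\phi(\xi_i\,k(u)|u|^{-\beta});\ \xi_i<\infty\big]\,du .$$

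By Lemma 1, the limit of $T_n(x_i)$ is $\mathcal L(G_i)$.

Now let $x\notin S$. To show that $x\notin\mathcal W(f)$, it suffices to find a subsequence along which $D_{n,x}(\phi)\to\kappa g_0(x)\phi(0)$ for all $\phi\in C_0(\mathbb R)$. If $S$ is finite, $\Lambda$ is bounded near $x$ and this is immediate.

Otherwise put $d_j=\min(1,\min_{i\le j}|x-x_i|)$. We claim that $\liminf r_{j+1}/d_j^2=0$. This is clear if $\inf d_j>0$. If not, then $d_{j+1}<d_j<1$ for infinitely many $j$. For these $j$ we have $\delta_{j+1}\le2d_j$, and so $r_{j+1}\le2^{1-j}d_j^2$.

Along a sequence of $j$ with $r_{j+1}/d_j^2\to0$, choose $n=n(j)$ with $a_n\sim r_{j+1}^{1/2}d_j$. Then $r_{j+1}=o(a_n)$ and $a_n=o(d_j^2)$. The intervals $I_l$ with $l>j$ have total length at most $4r_{j+1}=o(a_n)$. Outside them, for $|t-x|\le d_j/2$,

$$|\Lambda(t)|\le(d_j/2)^{-2\beta}=o(b_n).$$

Since $d_j/a_n\to\infty$, formula (9) gives the desired subsequence. ∎

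**PROOF OF THEOREM 3.** (a) By Jensen's inequality, $E|\varepsilon|^p<\infty$. Put $\bar k=\sup k$ and

$$\Delta(A)=\int Q_t\{|y|>A\}\,dt=E[\varepsilon^2;|\varepsilon|>A]=o(A^{2-p}).$$

For each $\delta>0$, formula (1) gives

$$D_{n,x}\{|z|>\delta\}\le\bar k^2a_n^{-1}\Delta(\delta b_n/\bar k)=o(a_n^{-s}).$$

With (2) and Lemma 1, this settles the case $s\le0$.

Let $s>0$ and $x\in\mathcal W(f)$. By Lemma 1, $D_x\{0\}<\kappa q(x)$, so $D_x[-\delta,\delta]<\kappa q(x)$ for some $\delta>0$. Vague convergence and (2) give $\liminf D_{n,x}\{|z|>\delta\}>0$. The range $|u|>\nu$ contributes at most $M\int_{|u|>\nu}k^2(u)\,du$ to the mass in (1). Hence, for some integer $\nu\ge|x|$,

$$\int_{x-\nu a_n}^{x+\nu a_n}Q_t\{|y|>b_n/\nu\}\,dt\ge a_n/\nu\qquad\text{for all }n\ge\nu. \tag{11}$$

Fix $\nu$, and let $K$ be the set of all $x\in[-\nu,\nu]$ satisfying (11). It is compact, since the integrals are continuous in $x$. It suffices to show that $K$ is an $s$-Beurling–Carleson set. Write $K(r)$ for its $r$-neighborhood.

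Let $n\ge\nu$. By (11), a subset of $K$ whose mutual distances exceed $2\nu a_n$ has at most $\nu\Delta(b_n/\nu)/a_n$ points. Taking a maximal such subset, we find

$$|K(a_n)|\le\nu(4\nu+2)\,\Delta(b_n/\nu).$$

For $0<r\le a_\nu$ there is $n\ge\nu$ with $r\le a_n\le2r$. Therefore

$$|K(r)|\le\nu(4\nu+2)\,\Delta\big((2r)^{-\beta}/\nu\big).$$

In particular $|K|=0$. Since $s<1$ and $2+(1-s)/\beta=p$, Fubini's theorem gives

$$\int_0^{a_\nu}|K(r)|\,r^{s-2}\,dr\le\text{const}\cdot E|\varepsilon|^p<\infty .$$

On the other hand, $|K(r)|\ge\sum_J\min(|J|,2r)$, where $J$ runs over the bounded complementary intervals. The last integral is thus at least $(2/s)\sum_J\min(a_\nu,|J|/2)^s$. Only finitely many $J$ are longer than $2a_\nu$, so $\sum|J|^s<\infty$.

(b) Let $S\subset\bigcup K_j$, where the $K_j$ are nonempty $s$-Beurling–Carleson sets. Let $d_j(t)$ be the distance from $t$ to $K_j$. The integral of $d_j^{\,s-1}$ over a bounded complementary interval $J$ is $(2/s)(|J|/2)^s$, so $d_j^{\,s-1}$ is locally integrable. For $j,l\ge1$ choose $r_{jl}>0$ with

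$$l^{p-2}\int_{0<d_j<r_{jl}}d_j(t)^{s-1}\,dt\le2^{-j-l}.$$

Let $L(t)$ be the supremum of $1$ and of the numbers $l\,d_j(t)^{-\beta}$ for which $0<d_j(t)<r_{jl}$. Since $(p-2)\beta=1-s$, we have $\int L^{p-2}g_0<\infty$. Redefine $L$ as $1$ on the null set where it is infinite.

Let $x\in K_j$. For almost every $u$ we have $L(x-a_nu)\ge l\,|a_nu|^{-\beta}$ whenever $a_n|u|<r_{jl}$. Hence

$$L(x-a_nu)/b_n\to\infty\qquad\text{for almost every }u. \tag{12}$$

Petruska and Laczkovich (1974) proved that a function of Baire class one on a compact interval agrees, on any prescribed Lebesgue null set, with some approximately continuous function. Apply this on each interval $[i,i+1]$, with the null set consisting of its endpoints and its intersection with $\bigcup K_j$. After truncation we obtain an approximately continuous $\tilde\gamma:\mathbb R\to[0,1]$ that equals $\gamma$ on $S$. For continuous $\gamma$ this step is unnecessary.

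Let $\Lambda(t)$ be $0$ with probability $\tilde\gamma(t)$ and $L(t)$ otherwise, using one uniform random variable for all $t$. Take $f$ from Lemma 4. For $x\in S$, formulas (9) and (12) and approximate continuity give

$$D_{n,x}(\phi)=g_0(x)\phi(0)\int k^2(u)\,\tilde\gamma(x-a_nu)\,du+o(1)\to\kappa g_0(x)\gamma(x)\phi(0).$$

By Lemma 1, the limit of $T_n(x)$ is $N(0,\gamma(x)C(x))$. ∎

**EXAMPLE.** Countability fails for $\alpha=1$, even if $Y$ has moments of every order. Take $a_n=(\log n)^2/n$ for $n\ge2$, so that $b_n=\log n$. Let $K$ be the ternary Cantor set and $d(t)$ the distance from $t$ to $K$. Put $\Lambda(t)=\log^+(1/d(t))$ off $K$, and $\Lambda=0$ on $K$.

With $\eta=1-\log2/\log3$ we have $|K(r)|=O(r^\eta)$, so Lemma 4 applies for every $p$, with the same $f$. Fix $x\in K$ and $A>0$. Then $d(x-au)\le a|u|$. By self-similarity, the set $\{|u|\le A:d(x-au)\le\delta a\}$ has measure $O(\delta^\eta)$, uniformly for $0<a\le1$. Hence $\Lambda(x-a_nu)/b_n\to1$ in measure on bounded sets, and (9) gives

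$$D_{n,x}(\phi)\to g_0(x)\int k^2(u)\,\phi(k(u))\,du .$$

The limiting measure charges $\mathbb R_*$. By Lemma 1, $K\subset\mathcal W^*(f)$.
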